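# The Discarded Particles of Virtual Particle SVGD Beat Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual Particle SVGD (VP-SVGD), introduced by Das and Nagaraj, spends all of its gradient evaluations on auxiliary particles, which steer the output and are then discarded. We ask how good these particles are as a sample from the target, and show that they can be better than exact independent draws.

Our setting is a smooth target on the $d$-dimensional torus, a Matérn kernel of order $\nu>4$, and any initialization with finite KL divergence to the target. We prove that the empirical measure of the virtual particles has no Monte Carlo fluctuation at leading order, and that it has an explicit bias proportional to the step size. A midpoint step, which needs no additional gradient, cancels this bias. The resulting $T$ equally weighted points cost $T$ gradient evaluations and integrate smooth functions with error $\tilde O(T^{-\alpha})$, where *$\alpha>7/13$ in every dimension and $\alpha\to2/3$ as $\nu\to\infty$*. For unmodified VP-SVGD, extrapolation from two runs gives the same rate, and a random block of virtual particles from a single run also beats $T^{-1/2}$. To our knowledge, these are the first guarantees for an SVGD-type algorithm that are *faster than Monte Carlo in the total number of gradient evaluations*.

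## 1 Introduction

Many tasks in statistics and machine learning require expectations under a density $\pi\propto e^{-F}$ that is accessible only through $\nabla F$. Stein Variational Gradient Descent (SVGD) [1] approximates $\pi$ by $n$ particles that interact through a kernel $k$:

$$x^{(i)}_{t+1}=x^{(i)}_t-\frac\gamma n\sum_{j=1}^n h(x^{(i)}_t,x^{(j)}_t),\qquad h(x,y)=k(x,y)\nabla F(y)-\nabla_2k(x,y).$$

Shi and Mackey [2] proved the first finite-particle rate in Kernel Stein Discrepancy (KSD), of order $(\log\log n)^{-1/2}$. Banerjee, Balasubramanian and Ghosal [4] improved it to $n^{-1/2}$. Liu, Ghosh, Lu and Nowicki [5] recently reached that accuracy with $n^2$ iterations, hence $n^3$ gradient evaluations.

Das and Nagaraj [3] obtained the first polynomial rates by changing the algorithm. At each step, VP-SVGD selects a previously unused *virtual particle* $X_t$, evaluates $\nabla F(X_t)$, and moves all particles along $-h(\cdot,X_t)$. Its output is a separate collection of *real particles*, which are conditionally independent. Their error therefore contains both the error of their common law and the usual sampling error.

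The virtual particles are dependent, since each one repels all of its successors. This suggests a question that does not appear to have been studied:

> *How well do the discarded particles $X_0,\dots,X_{T-1}$ approximate the target?*

### 1.1 Contributions

| Result | Output | Domain | Error after $G$ gradients |
|---|---|---|---|
| Das and Nagaraj [3] | Real particles | $\mathbb R^d$ | $G^{-1/6}$ |
| Liu et al. [5] | Time average of SVGD | $\mathbb R^d$ | $G^{-1/3}$ |
| Ideal benchmark | $G$ exact i.i.d. draws | Any | $G^{-1/2}$ |
| **Theorem 3** | Block of virtual particles | $\mathbb T^d$ | $G^{-1/2-c}$ in probability |
| **Corollary 1** | All virtual particles, midpoint step | $\mathbb T^d$ | $\tilde O(G^{-\alpha})$, $\frac7{13}<\alpha<\frac23$ |

*Table 1. A gradient is counted once per location. The first two rows bound the KSD of the algorithm's own kernel, with constants polynomial in $d$. The first row assumes a sub-Gaussian target, and its proof gives $G^{-1/4}$ on the torus. Our rows concern smooth test functions, and we do not track the dependence of constants on $d$.*

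**An expansion for the virtual particles.** Theorem 1 identifies the integration error as a deterministic bias of order $\gamma$, plus a remainder $\tilde O((\gamma T)^{-1}+\gamma^{1+\beta})$ with $\beta>1/6$. The usual sampling term $T^{-1/2}$ is absent.

**Faster-than-Monte-Carlo rates.** Corollary 1 removes the bias by a midpoint step or by extrapolation. Theorem 3 beats Monte Carlo with equal weights and the original update. Neither result needs log-concavity or a warm start.

**The exact error of the real particles.** Theorem 2 computes the leading constant in the squared KSD of their conditional law. In the run where the virtual particles have error $\tilde O(T^{-\alpha})$, any number of real particles have root mean square error at least of order $T^{-1/4}$.

### 1.2 Technical Challenges

**Working below the noise level.** The descent argument of [3] bounds the average squared KSD by $O((\gamma T)^{-1}+\gamma)$, which is never smaller than $T^{-1/2}$. The nonlinear terms in our problem have this same size. We must therefore compute them, and we find that they cancel against a second-order term of the update.

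**No spectral gap.** The linearized dynamics has eigenvalues accumulating at zero. Known strong convergence rates for such kernels require a smooth initialization close to the target, even in the population limit [6]. We instead subtract an explicit linear process and show that it accounts for almost all of the entropy injected by the noise. The entropy inequality then controls the remainder.

## 2 Notation and Problem Setup

We work on the flat torus $\mathbb T^d$, with normalized Lebesgue measure and characters $e^{i\omega\cdot x}$, $\omega\in\mathbb Z^d$. The norm of the Sobolev space $H^s$ is given by $\|f\|_s^2=\sum_\omega(1+|\omega|^2)^s|\hat f(\omega)|^2$. We write $\mu(f)=\int f\,d\mu$, $D_v\phi=v\cdot\nabla\phi$ and $\Delta Y_t=Y_{t+1}-Y_t$.

Let $\mathcal H$ be the $d$-fold product of the RKHS of $k$. Its norm and inner product carry no subscript. Define the Stein operator $\mathcal Sv=\nabla F\cdot v-\nabla\cdot v$. The reproducing property and integration by parts give

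$$\langle h(\cdot,y),v\rangle=\mathcal Sv(y),\qquad \pi(D_v\phi)=\pi(\phi\,\mathcal Sv).\tag{1}$$

For a signed measure $\rho$, put $h_\rho=\int h(\cdot,y)\rho(dy)$ and $\mathcal K\rho=\mathcal Sh_\rho$. Then $h_\pi=0$ and $\mathsf{KSD}(\mu\|\pi)=\|h_\mu\|$. The covariance operator $\Sigma=\int h(\cdot,y)^{\otimes2}\,\pi(dy)$ satisfies

$$\langle v,\Sigma w\rangle=\pi(\mathcal Sv\,\mathcal Sw)=\pi(D_w\mathcal Sv),\qquad \Sigma v=h_{(\mathcal Sv)\pi}.\tag{2}$$

Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$, $F$, $k$ and $\mathsf{KL}(\mu_0\|\pi)$, but not on $\gamma$ or $T$. The symbol $\tilde O$ also hides a fixed power of $\log(1/\gamma)$.

**Organization.** Sections 3–5 describe the algorithm and assumptions. Section 6 states the results and Section 7 outlines the argument. Complete proofs are in Appendices A–C, and Appendix D discusses related work.

## 3 Background on VP-SVGD

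We use batch size one. Let $x_0^{(0)},x_0^{(1)},\dots$ be i.i.d. with law $\mu_0$. At time $t$, VP-SVGD sets $X_t=x_t^{(t)}$ and $g_t=h(\cdot,X_t)$, and applies $\Phi_t=I-\gamma g_t$ to every particle.

Let $\mathcal F_t=\sigma(x_0^{(0)},\dots,x_0^{(t-1)})$, write $\mathbb E_t$ for conditional expectation, and define $\mu_{t+1}=(\Phi_t)_\#\mu_t$. The central observation of [3] is that, given $\mathcal F_t$, the particles $(x_t^{(s)})_{s\ge t}$ are i.i.d. with law $\mu_t$. In particular,

$$X_t\mid\mathcal F_t\sim\mu_t,\qquad \mathbb E_tg_t=h_t:=h_{\mu_t}.$$

The real particles are draws from $\mu_t$ at a uniformly random time $t<T$. We write $\rho_t=\mu_t-\pi$ and $\xi_t=g_t-h_t$.

## 4 Algorithm and Intuition

We keep only the virtual particles, and allow either an Euler or a midpoint step.

> **Algorithm 1.** *Input:* $T$, $\gamma$, $\mu_0$, $k$, and $\theta\in\{0,\frac12\}$.
>
> For $t=0,\dots,T-1$:
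>
> 1. Draw $x_0^{(t)}\sim\mu_0$ and set $X_t=\Phi_{t-1}\circ\dots\circ\Phi_0(x_0^{(t)})$.
> 2. Evaluate and store $\nabla F(X_t)$. This determines $g_t=h(\cdot,X_t)$.
> 3. Define $\Phi_t(x)=x-\gamma\,g_t\big(x-\theta\gamma g_t(x)\big)$.
>
> *Output:* $\hat\pi_T=\frac1T\sum_{t<T}\delta_{X_t}$.

For $\theta=0$, the $X_t$ are exactly the virtual particles of [3] at the moment they are used. The conditional structure in Section 3 holds for both values of $\theta$.

**A heuristic example.** Take $\pi=\mathcal N(0,1)$ and $k(x,y)=xy$ on $\mathbb R$. Each $\Phi_t$ is a dilation, and the scale $s_t$ of $\mu_t$ obeys

$$\Delta\log s_t=-\gamma(X_t^2-1)+(\theta-\tfrac12)\gamma^2(X_t^2-1)^2+\cdots.$$

The left side telescopes. If $\log s_t$ stays bounded, the average of $X_t^2-1$ is therefore $O(1/(\gamma T))$ plus a bias, whose leading term vanishes at $\theta=\frac12$. The measure $\mu_t$ records the sampling errors made so far, and later particles correct them. Our results show that this mechanism persists in infinite dimensions, where the maps do not commute.

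## 5 Assumptions

**Assumption 1 (Target).** $F\in C^\infty(\mathbb T^d)$.

The torus removes questions about tails. It is also the setting of the SVGD analyses in [6, 16].

**Assumption 2 (Kernel).** $k(x,y)=\sum_\omega(1+|\omega|^2)^{-m}e^{i\omega\cdot(x-y)}$, where $m=\nu+d/2$ and $\nu>4$.

This is the periodic Matérn kernel of order $\nu$, and $\mathcal H=(H^m)^d$. We put $r=m-1$.

**Assumption 3 (Initialization).** $\mathsf{KL}(\mu_0\|\pi)<\infty$.

These assumptions hold throughout. We always take $\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0>0$.

## 6 Results

### 6.1 Virtual Particles

Define

$$\beta=\frac{\nu-3}{\nu-1}\Big(1-\frac{d}{2d+4\nu-4}\Big),\qquad \alpha=\frac{1+\beta}{2+\beta}.$$

Then $\beta>1/6$ and $\alpha>7/13$ for all $d$. For fixed $d$, we have $\beta\to1$ and $\alpha\to2/3$ as $\nu\to\infty$.

For $f\in H^{3m-2}$, Lemma 4 gives a unique $\phi_f\in H^m$ with $\pi(\phi_f)=0$ and $\mathcal K(\phi_f\pi)=f-\pi(f)$. Set

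$$b(f)=\iint\nabla\phi_f(x)\cdot\big[(h(x,y)\cdot\nabla_x)h(x,y)\big]\,\pi(dx)\,\pi(dy).$$

**Theorem 1 (Expansion for the virtual particles).** *For every $T\ge1$ and $f\in H^{3m-2}$,*

$$\mathbb E\Big|\hat\pi_T(f)-\pi(f)-(\theta-\tfrac12)\gamma\,b(f)\Big|\le\tilde O\Big(\frac1{\gamma T}+\gamma^{1+\beta}\Big)\|f\|_{3m-2}.$$

The functional $b$ can be nonzero, as Appendix C.2 shows.

**Corollary 1 (Faster than Monte Carlo).** *Let $\gamma=T^{-1/(2+\beta)}$. Let $\hat\pi$ be either*

1. *the output $\hat\pi_T$ with $\theta=\frac12$, or*
2. *the combination $2\hat\pi_T^{(\gamma)}-\hat\pi_T^{(2\gamma)}$ of two runs with $\theta=0$ and step sizes $\gamma$ and $2\gamma$.*

*Then $\mathbb E|\hat\pi(f)-\pi(f)|\le\tilde O(T^{-\alpha})\|f\|_{3m-2}$, and*

$$\mathbb E\|\hat\pi-\pi\|_{-(3m+d-1)}=\tilde O(T^{-\alpha}).$$

*The same rate holds for the expected KSD measured with any kernel whose RKHS embeds continuously in $H^{3m+d}$, such as the periodic Gaussian kernel.*

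**Oracle Complexity.** Error $\varepsilon$ requires $\tilde O(\varepsilon^{-1/\alpha})$ gradient evaluations. This is $O(\varepsilon^{-13/7})$ in all cases, and the exponent approaches $3/2$ for smooth kernels. Exact independent sampling needs order $\varepsilon^{-2}$ draws. Algorithm 1 also uses $O(T^2)$ kernel evaluations. If every interaction is charged as a gradient call, as in the $\varepsilon^{-12}$ bound of [3], our cost is $\tilde O(\varepsilon^{-2/\alpha})$.

### 6.2 Real Particles

**Theorem 2 (Exact fluctuations).** *For every bounded operator $B$ on $\mathcal H$,*

$$\mathbb E\Big|\frac1T\sum_{t<T}\langle h_t,Bh_t\rangle-\frac\gamma2\operatorname{tr}(B\Sigma^2)\Big|\le\tilde O\Big(\frac1{\gamma T}+\gamma^{1+\beta}\Big)\|B\|.$$

*In particular, let $\gamma=T^{-1/(2+\beta)}$ and $T\to\infty$. For every nonconstant $f\in H^r$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathsf{KSD}^2(\mu_t\|\pi)\sim\frac\gamma2\operatorname{tr}\Sigma^2,\qquad \frac1T\sum_{t<T}\mathbb E\big(\mu_t(f)-\pi(f)\big)^2\sim\frac\gamma2\|h_{f\pi}\|^2>0.$$

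**Comparison to Prior Work.** The first limit identifies the constant corresponding to the noise term in [3, Theorem 1]. By Jensen's inequality, the second bounds from below the mean square error of any number of real particles. For large $\nu$, a single run thus has real particles with error no better than roughly $T^{-1/6}$, and virtual particles with error roughly $T^{-2/3}$.

### 6.3 The Original Update with Equal Weights

For $\theta=0$, making the bias $o(T^{-1/2})$ calls for $\gamma\ll T^{-1/2}$. The term $1/(\gamma T)$ in Theorem 1 is then too large. Selecting a random block avoids this term.

**Theorem 3 (A single run of VP-SVGD).** *Let $\theta=0$, $c=1/(60m)$, $\gamma=T^{-1/2-c}$ and $n=\lceil T^{4/5}\rceil$, with $T$ large. Draw $t_0$ uniformly from $\{0,\dots,T-n-1\}$, independently of the run. There is an event $A$ of probability $1-O(T^{-1/(10m)})$ such that, for every $f\in C^\infty$,*

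$$\mathbb E\Big[\mathbf 1_A\Big|\frac1n\sum_{t=t_0}^{t_0+n-1}f(X_t)-\pi(f)\Big|\Big]\le C_f\,T^{-1/2-c}.$$

## 7 Proof Sketch

The first lemma is a second-order version of the descent lemmas in [3, 7, 8]. Put

$$Q_g\phi=\tfrac12D_gD_g\phi+(\theta-\tfrac12)(D_gg)\cdot\nabla\phi,\qquad q_g=\tfrac12D_g\mathcal Sg+(\theta-\tfrac12)\mathcal S(D_gg).$$

**Lemma 1 (One step).** *Pathwise, for all $\phi\in C^3$,*

$$\Delta\mu_t(\phi)=-\gamma\mu_t(D_{g_t}\phi)+\gamma^2\mu_t(Q_{g_t}\phi)+O(\gamma^3\|\phi\|_{C^3}),\tag{3}$$

$$\Delta\mathsf{KL}(\mu_t\|\pi)=-\gamma\langle h_t,g_t\rangle+\gamma^2\mu_t(q_{g_t})+O(\gamma^3).\tag{4}$$

For $\phi=\phi_f$, equation (1) gives $\pi(D_{g_t}\phi)=\langle h_{\phi\pi},g_t\rangle=f(X_t)-\pi(f)$. Hence

$$f(X_t)-\pi(f)=-\gamma^{-1}\Delta\mu_t(\phi)-\rho_t(D_{g_t}\phi)+\gamma\mu_t(Q_{g_t}\phi)+O(\gamma^2\|\phi\|_{C^3}).\tag{5}$$

The first term telescopes. The conditional mean of the second is a quadratic form in $h_t$, whose time average we must compute. Fix the parameters

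$$\kappa=\frac d{2r}<1,\qquad N=\gamma^{-1/(\nu-1)},\qquad \lambda=N\sqrt\gamma,\qquad \Lambda=\lambda^{-\kappa},\qquad \delta=\lambda\sqrt\Lambda=\gamma^{\beta/2}.$$

They satisfy $\sqrt\gamma\le\lambda\le\delta\le1$, $\sqrt{\gamma\Lambda}=\delta/N$ and $\gamma N\le\delta\sqrt\gamma$.

Let $\Pi$ be the spectral projection of $\Sigma$ onto $[\lambda,\infty)$. We drive a linear process with the algorithm's own noise:

$$a_0=0,\qquad \Delta a_t=-\gamma(\Sigma a_t+\Pi\xi_t),\qquad \eta_t=\Sigma a_t,\qquad z_t=h_t-\eta_t.\tag{6}$$

Define

$$Z^2=\frac1T\sum_{t<T}\mathbb E\|z_t\|^2,\qquad \mathcal E=\frac1{\gamma T}+\gamma\delta^2+\delta\sqrt\gamma\,Z+\delta Z^2.$$

For Hilbert-valued sequences, write $Y_t\simeq Y_t'$ if $\mathbb E\|\frac1T\sum_{t<T}(Y_t-Y'_t)\|=\tilde O(\mathcal E)$. We call $Y_t$ *negligible* if $Y_t\simeq0$.

**Lemma 2 (Quadratic forms).** *If $\|B\|\lesssim1$, then $\langle h_t,Bh_t\rangle\simeq\frac\gamma2\operatorname{tr}(B\Sigma^2)+\langle z_t,Bz_t\rangle$.*

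For $B=I$, the trace term equals the average entropy injection in (4). The two cancel, which leaves a bound on $Z$.

**Lemma 3 (Remainder).** *$Z^2+\mathcal E=\tilde O\big((\gamma T)^{-1}+\gamma^{1+\beta}\big)$.*

A second cancellation of traces occurs between the middle terms of (5), and leaves exactly $(\theta-\frac12)\gamma b(f)$.

## 8 Conclusion

The particles that VP-SVGD discards can integrate smooth functions more accurately than either its output or exact independent samples. Our proofs use compactness of the domain, and an extension to $\mathbb R^d$ would require control of the slow dynamics in the tails. We do not claim that the exponents are optimal, or that the KSD of the algorithm's own kernel decays faster than $T^{-1/2}$.

## Appendix A. Preliminaries

For $s>d/2$, the space $H^s$ is an algebra, and Agmon's inequality $\|w\|_\infty\lesssim\|w\|_0^{1-d/(2s)}\|w\|_s^{d/(2s)}$ holds. Since $r-d/2=\nu-1>3$, the space $H^{r-2}$ is an algebra and $H^r\subset C^3$. The map $\mathcal S:\mathcal H\to H^r$ is bounded. By (1), $\sup_y\|h(\cdot,y)\|<\infty$. Thus $g_t,h_t,\xi_t$ are uniformly bounded in $\mathcal H$, and $\Sigma$ is trace class.

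**Lemma 4 (Stein operator).**

1. *For every real $s$, $\mathcal K$ is an isomorphism from $\{\rho\in H^s:\rho(1)=0\}$ onto $\{f\in H^{s+2r}:\pi(f)=0\}$.*
2. *There is a bounded linear map $R:H^r\to\mathcal H$ with $\mathcal SRf=f-\pi(f)$.*
3. *For a signed measure $\rho$ of mass zero, $\|h_\rho\|\asymp\|\rho\|_{-r}$. Moreover, for $M\ge1$ and $j\in\{1,2\}$,*
$$\|\rho\|_{j-r}\lesssim M^j\big(\|h_\rho\|+M^{1-\nu}\|\rho\|_{\rm TV}\big).\tag{7}$$

The norm equivalence in part 3 appears for Riesz kernels in [6].

*Proof.* We have $h_\rho=k*(\nabla\rho+\rho\nabla F)$. So $\mathcal K$ is a formally self-adjoint elliptic pseudodifferential operator with principal symbol $|\omega|^{-2r}$. On a closed manifold, such an operator is Fredholm from $H^s$ to $H^{s+2r}$, its null space consists of smooth functions, and its range is the annihilator of that null space [15, §8].

Since $\rho(\mathcal K\rho)=\|h_\rho\|^2$, a null vector satisfies $\pi\nabla(\rho/\pi)=0$. The null space is therefore $\mathbb R\pi$, which proves part 1. For part 2, take $Rf=h_{\mathcal K^{-1}(f-\pi(f))}$.

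For part 3, we have $\|\rho\|_{-r}\lesssim\|\mathcal Sh_\rho\|_r\lesssim\|h_\rho\|\lesssim\|\rho\|_{-r}$. To obtain (7), split the Fourier series at $|\omega|=M$. Use $|\hat\rho(\omega)|\le\|\rho\|_{\rm TV}$ and $\sum_{|\omega|>M}|\omega|^{2j-2r}\lesssim M^{2(j+1-\nu)}$. ∎

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. By (2), the functions $\psi_i=\lambda_i^{-1/2}\mathcal Se_i$ are orthonormal in $L^2(\pi)$.

**Lemma 5 (Spectrum).** *For every $\ell>0$,*

$$\sup_y\sum_{\lambda_i\ge\ell}\psi_i(y)^2\lesssim\ell^{-\kappa},\qquad \#\{i:\lambda_i\ge\ell\}\lesssim\ell^{-\kappa},\qquad \sum_{\lambda_i<\ell}\lambda_i^2\lesssim\ell^{2-\kappa}.$$

*Proof.* Let $w=\sum_{\lambda_i\ge\ell}c_i\psi_i$ with $\sum c_i^2=1$. Then $\|w\|_0\lesssim1$ and $\|w\|_r\lesssim\ell^{-1/2}$, so Agmon's inequality gives $\|w\|_\infty^2\lesssim\ell^{-\kappa}$. Maximizing over $(c_i)$ proves the first bound. Integrating against $\pi$ proves the second, and dyadic summation proves the third. ∎

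*Proof of Lemma 1.* For small $\gamma$, the map $\Phi_t$ is a diffeomorphism. Writing $g=g_t$, we have $\Phi_t=I-\gamma g+\theta\gamma^2D_gg+O(\gamma^3)$ in $C^1$. Taylor's formula and the identity $D_gD_g\phi=\nabla^2\phi[g,g]+(D_gg)\cdot\nabla\phi$ give (3).

By change of variables, $\Delta\mathsf{KL}(\mu_t\|\pi)=\mu_t(F\circ\Phi_t-F-\log\det\nabla\Phi_t)$. The integrand equals

$$-\gamma\mathcal Sg+\gamma^2\Big(\theta\,\mathcal S(D_gg)+\tfrac12\nabla^2F[g,g]+\tfrac12\operatorname{tr}\big((\nabla g)^2\big)\Big)+O(\gamma^3).$$

Direct differentiation shows that $\nabla^2F[g,g]+\operatorname{tr}((\nabla g)^2)=D_g\mathcal Sg-\mathcal S(D_gg)$. This proves (4). ∎

Taking $\phi=\mathcal Sv$ in (3) and using (2), we obtain, simultaneously for all $v\in\mathcal H$,

$$\langle v,\Delta h_t\rangle=-\gamma\langle v,\Sigma g_t\rangle-\gamma\rho_t(D_{g_t}\mathcal Sv)+\gamma^2\mu_t(Q_{g_t}\mathcal Sv)+O(\gamma^3\|v\|).\tag{8}$$

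## Appendix B. Analysis of the Fluctuations

### B.1 The Linear Process

**Lemma 6.** *Let $L=\log(1/\gamma)$. The $\mathcal F_t$-measurable event*

$$G_t=\big\{\|a_t\|\le L\sqrt{\gamma\Lambda},\ \ \|\Sigma^{1/2}a_t\|\le L\sqrt\gamma\big\}$$

*has probability at least $1-4e^{-c_0L^2}$ for a constant $c_0>0$. In addition, $\|a_t\|\lesssim1/\lambda$ always.*

*Proof.* Take $\gamma\lambda_1\le1$. By (6), $a_t=-\gamma\sum_{j<t}(I-\gamma\Sigma)^j\Pi\xi_{t-1-j}$, which gives the deterministic bound.

Recall that $\langle e_i,h(\cdot,y)\rangle=\sqrt{\lambda_i}\psi_i(y)$. Group the eigenvalues into intervals $[\ell,2\ell)$, with $\ell\in\{\lambda,2\lambda,4\lambda,\dots\}$ and $\ell\le\lambda_1$. For $p\in\{0,\frac12\}$, Lemma 5 gives

$$\gamma^2\sum_{j\ge0}\sup_y\|\Sigma^p(I-\gamma\Sigma)^j\Pi h(\cdot,y)\|^2\lesssim\gamma^2\sum_\ell\sum_{j\ge0}\ell^{1+2p-\kappa}e^{-2j\gamma\ell}\lesssim\gamma\sum_\ell\ell^{2p-\kappa}.$$

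This is $O(\gamma\Lambda)$ for $p=0$. It is $O(\gamma)$ for $p=\frac12$, because $\kappa<1$. Centering $h(\cdot,y)$ costs a factor of at most four.

Finally, a Hilbert-valued martingale $M$ starting at zero, with increments bounded by constants $b_j$, satisfies $\mathbb P(\|M\|\ge x)\le2\exp(-x^2/(2\sum b_j^2))$ [14, Theorem 3.5]. Apply this for both values of $p$. ∎

We write $U_t\preceq V_t$ if $U_t\le CL^CV_t$ on $G_t$. Every random quantity estimated this way is also bounded deterministically by a fixed power of $1/\gamma$. By Lemma 6, the event $G_t^c$ contributes $O(\gamma^{10})$ to its first two moments. We absorb such contributions into $\mathcal E$, which is at least $\gamma^2$.

Put $u_t=\mathcal Sa_t$ and $\zeta_t=\rho_t-u_t\pi$. By (2), the measure $\zeta_t$ has mass zero and $h_{\zeta_t}=z_t$. Dropping the index $t$, Lemma 6 and (7) with $M=N$ give

$$\begin{gathered}\|a\|\preceq\delta/N,\qquad \|\eta\|+\|u\|_{L^2(\pi)}\preceq\sqrt\gamma,\qquad \|z\|\preceq1,\\ \|h\|\preceq\sqrt\gamma+\|z\|,\qquad \|\zeta\|_{j-r}\preceq N^j(\|z\|+\gamma)\quad(j=1,2).\end{gathered}\tag{9}$$

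### B.2 Averaging Lemmas

**Lemma 7.** *A Hilbert-valued sequence $Y_t$ is negligible in each of the following cases.*

- **(N1)** $\|Y_t\|\preceq\gamma\delta^2+\delta\sqrt\gamma\|z_t\|+\delta\|z_t\|^2$.
- **(N2)** *$Y_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E_tY_t=0$, and $\|Y_t\|\preceq\delta+\|z_t\|$.*
- **(N3)** *$Y_t=\gamma^{-1}\Delta V_t$ with $\|V_t\|\preceq1$.*
- **(N4)** *$Y_t=\gamma\mathcal La_t$ for a fixed linear map $\mathcal L$ of norm $\tilde O(1)$.*

*Proof.* (N1) follows from Cauchy–Schwarz, and (N3) telescopes. In (N2), orthogonality of increments gives the bound $\tilde O((\delta+Z)/\sqrt T)$, and

$$(\delta+Z)/\sqrt T\le(\gamma T)^{-1}+\gamma(\delta+Z)^2\lesssim\mathcal E.$$

For (N4), sum the formula for $a_t$ to get

$$\sum_{t<T}a_t=-\sum_{j<T}\Sigma^{-1}\big(I-(I-\gamma\Sigma)^{T-1-j}\big)\Pi\xi_j.$$

The summands are martingale differences of norm $O(1/\lambda)$. Hence $\mathbb E\|\frac\gamma T\sum a_t\|\lesssim\gamma/(\lambda\sqrt T)\le\delta/\sqrt T\lesssim\mathcal E$. ∎

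Call a deterministic function $W(x,y)$ *admissible* if

$$\sup_y\|W(\cdot,y)\|_{r-1}+\sup_x\|W(x,\cdot)\|_r=\tilde O(1).$$

If $\mathcal L_1,\mathcal L_2:\mathcal H\to H^{r-1}$ are linear with norms $\tilde O(1)$, then

$$W(x,y)=(\mathcal L_1h(\cdot,y))(x)\,(\mathcal L_2h(\cdot,y))(x)\tag{10}$$

is admissible. The bound in $x$ is the algebra property. For fixed $x$, each factor is a bounded linear functional of $h(\cdot,y)$. By (1), it has the form $\mathcal Sv(y)$ with $\|v\|=\tilde O(1)$, so the algebra property of $H^r$ gives the bound in $y$. Finite sums and averaging over $x$ preserve admissibility.

**Lemma 8.** *If $W$ is admissible, then $\gamma\mu_t(W(\cdot,X_t))\simeq\gamma(\pi\otimes\pi)(W)$.*

*Proof.* By (N2), we may replace the left side by $\gamma(\mu\otimes\mu)(W)$. With $\tilde\mu=(1+u)\pi$, we have $\mu\otimes\mu-\tilde\mu\otimes\tilde\mu=\mu\otimes\zeta+\zeta\otimes\tilde\mu$. By (9),

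$$\gamma|(\mu\otimes\mu-\tilde\mu\otimes\tilde\mu)(W)|\preceq\gamma N(\|z\|+\gamma),$$

which is covered by (N1). The difference $\gamma(\tilde\mu\otimes\tilde\mu-\pi\otimes\pi)(W)$ consists of two terms covered by (N4), and one term of size $\preceq\gamma\|u\|_{L^2(\pi)}^2\preceq\gamma^2$. ∎

**Lemma 9.** *In the Hilbert tensor product $\mathcal H^{\otimes3}$, we have $a_t\otimes\eta_t\otimes a_t\simeq0$.*

*Proof.* Write $[v;w]=v\otimes w\otimes w+w\otimes v\otimes w+w\otimes w\otimes v$. Put $w=\eta+\Pi\xi$, so that $\Delta a=-\gamma w$. Expanding the cube gives

$$[\eta;a]=-\gamma^{-1}\Delta(a^{\otimes3})-[\Pi\xi;a]+\gamma[a;w]-\gamma^2w^{\otimes3}.$$

The first, second and fourth terms are negligible by (N3), (N2) and (N1), respectively. In the third, (N2) lets us replace $w\otimes w$ by

$$\mathbb E_t[w\otimes w]=\eta\otimes\eta+\Pi(\Sigma_\mu-h\otimes h)\Pi,\qquad\Sigma_\mu:=\mathbb E_t[g\otimes g].$$

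We have $|\langle v,(\Sigma_\mu-\Sigma)v'\rangle|=|\rho(\mathcal Sv\,\mathcal Sv')|\lesssim\|h\|\|v\|\|v'\|$, and $\Pi$ has rank $O(\Lambda)$. Therefore

$$\|\mathbb E_t[w\otimes w]-\Pi\Sigma\Pi\|_{\rm HS}\preceq\sqrt\Lambda(\sqrt\gamma+\|z\|).$$

After multiplication by $\gamma\|a\|$, this is $\preceq\delta^2\sqrt\gamma(\sqrt\gamma+\|z\|)$, so (N1) applies. The remaining contribution of $\Pi\Sigma\Pi$ is covered by (N4). Thus $[\eta;a]\simeq0$.

In the basis $e_i\otimes e_j\otimes e_l$, the tensor $a\otimes\eta\otimes a$ is obtained from $[\eta;a]$ by multiplying each coefficient by $\lambda_j/(\lambda_i+\lambda_j+\lambda_l)$. This is a fixed linear contraction, so it preserves negligibility. ∎

### B.3 Quadratic Forms: Proof of Lemma 2

All three terms in the lemma are unchanged when $B$ is symmetrized, so assume $B=B^*$. Define

$$P=\int_0^\infty e^{-s\Sigma}B\,\Sigma e^{-s\Sigma}\Pi\,ds.$$

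Then $P=P\Pi$ and $P\Sigma+\Sigma P=B\Sigma\Pi$. For $\lambda_i\ge\lambda$, we have $\langle e_i,Pe_i\rangle=\frac12\langle e_i,Be_i\rangle$. Since $\|\Sigma e^{-s\Sigma}\Pi\|\lesssim\min(1,1/s)e^{-s\lambda/2}$, we also have $\|P\|\lesssim L$.

Let $p=h+z=2h-\eta$ and $V=\langle Pa,p\rangle$. Expand

$$\Delta V=\langle P\Delta a,p\rangle+\langle Pa,\Delta p\rangle+\langle P\Delta a,\Delta p\rangle.$$

Inserting (6) and (8) into the first two terms yields

$$\gamma^{-1}\Delta V=-\langle B\eta,p\rangle-I_0-2I_1+2I_2+I_3+O(\gamma^2\|Pa\|),\tag{11}$$

where

$$\begin{aligned}I_0&=\langle P\xi,p\rangle+\langle Pa,\Sigma(2I-\Pi)\xi\rangle,& I_1&=\rho(D_g\mathcal SPa),\\ I_2&=\gamma\mu(Q_g\mathcal SPa),& I_3&=\gamma^{-1}\langle P\Delta a,\Delta p\rangle.\end{aligned}$$

The left side of (11), the term $I_0$ and the remainder are negligible by (N3), (N2) and (N1). Since $\eta=h-z$, we have $\langle B\eta,p\rangle=\langle h,Bh\rangle-\langle z,Bz\rangle$. It remains to evaluate $I_1$, $I_2$ and $I_3$.

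**The term $I_1$.** Decompose

$$I_1=\rho(D_\xi\mathcal SPa)+\pi(uD_z\mathcal SPa)+\zeta(D_h\mathcal SPa)+\pi(uD_\eta\mathcal SPa).$$

The first term is a martingale difference of size $\preceq\delta$. The second is $\preceq\delta\sqrt\gamma\|z\|$. By (9), the third is

$$\lesssim\|\zeta\|_{1-r}\|h\|\|Pa\|\preceq\delta(\|z\|+\gamma)(\sqrt\gamma+\|z\|).$$

These three terms are negligible by (N2) and (N1).

The fourth is $\sum_{i=1}^d\int\mathcal Sa(x)\,\eta_i(x)\,\partial_i\mathcal SPa(x)\,\pi(dx)$, where $\eta_i$ is the $i$-th component of the vector field $\eta$. Each integrand is the inner product of $a\otimes\eta\otimes a$ with a fixed elementary tensor of norm $O(L)$. Lemma 9 therefore applies, and $I_1\simeq0$.

**The term $I_2$.** We have $\|Q_g\mathcal SPa\|_{r-2}\preceq\delta/N$ and $\|\rho\|_{2-r}\preceq\sqrt\gamma+N^2(\|z\|+\gamma)$. Replacing $\mu$ by $\pi$ thus costs

$$\preceq\gamma^{3/2}\delta+\gamma N\delta(\|z\|+\gamma),$$

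which is covered by (N1).

Put $\chi_v(y)=\pi(Q_{h(\cdot,y)}\mathcal Sv)$, which is linear in $v$. For fixed $x$, the quantity $(Q_g\mathcal Sv)(x)$ is a finite sum of products of two bounded linear functionals of $g$, with coefficients $O(\|v\|)$. As in (10), it follows that $\|\chi_v\|_r\lesssim\|v\|$. In particular, $\gamma|\rho(\chi_{Pa})|\preceq\gamma\delta(\sqrt\gamma+\|z\|)$. Applying (N2), (N1) and (N4) in turn,

$$I_2\simeq\gamma\chi_{Pa}(X_t)\simeq\gamma\mu(\chi_{Pa})\simeq\gamma\pi(\chi_{Pa})\simeq0.$$

**The term $I_3$.** By (6), $\Delta a=-\gamma\Pi(g-z)$ and $\Delta\eta=-\gamma\Sigma\Pi(g-z)$. By (3), $\langle v,\Delta h\rangle=-\gamma\mu(D_g\mathcal Sv)+O(\gamma^2\|v\|)$. Hence, up to an error $\preceq\gamma\|z\|+\gamma^2$,

$$I_3=2\gamma\mu(D_g\mathcal SPg)-\gamma\pi(\mathcal SPg\;\mathcal S\Pi g).$$

Both terms come from admissible functions, by (10). Lemma 8 and (2) give

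$$I_3\simeq\gamma\int\langle Ph(\cdot,y),\Sigma(2I-\Pi)h(\cdot,y)\rangle\,\pi(dy)=\frac\gamma2\sum_{\lambda_i\ge\lambda}\lambda_i^2\langle e_i,Be_i\rangle.$$

By Lemma 5, this differs from $\frac\gamma2\operatorname{tr}(B\Sigma^2)$ by $O(\gamma\lambda^{2-\kappa})=O(\gamma\delta^2)$. Substituting into (11) proves the lemma. ∎

### B.4 The Entropy Balance: Proof of Lemma 3

The function $(x,y)\mapsto q_{h(\cdot,y)}(x)$ is a finite sum of functions of the form (10). By (1) and (2), $\pi(q_g)=\frac12\langle g,\Sigma g\rangle$. Lemma 8 therefore gives $\gamma\mu_t(q_{g_t})\simeq\frac\gamma2\operatorname{tr}\Sigma^2$.

Sum (4), take expectations and use $\mathsf{KL}(\mu_T\|\pi)\ge0$:

$$\frac1T\sum_{t<T}\mathbb E\|h_t\|^2\le\frac{\mathsf{KL}(\mu_0\|\pi)}{\gamma T}+\frac\gamma2\operatorname{tr}\Sigma^2+\tilde O(\mathcal E).$$

By Lemma 2 with $B=I$, the left side equals $\frac\gamma2\operatorname{tr}\Sigma^2+Z^2+\tilde O(\mathcal E)$. Consequently,

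$$Z^2\le CL^C\big((\gamma T)^{-1}+\gamma\delta^2+\delta\sqrt\gamma Z+\delta Z^2\big).$$

For small $\gamma_0$, we have $CL^C\delta\le\frac14$. Also, $CL^C\delta\sqrt\gamma Z\le\frac14Z^2+C^2L^{2C}\gamma\delta^2$. Since $Z$ is finite, these terms can be absorbed on the left. The identity $\gamma\delta^2=\gamma^{1+\beta}$ completes the proof. ∎

## Appendix C. Proofs of the Main Results

### C.1 Theorems 1 and 2, and Corollary 1

*Proof of Theorem 1.* Normalize $\|f\|_{3m-2}=1$. By Lemma 4, $\phi=\phi_f$ satisfies $\|\phi\|_m\lesssim1$. Define the bounded operator $Bv=R(D_v\phi)$ on $\mathcal H$. We evaluate the terms of (5).

The telescoping term and the remainder are negligible. Since $|\rho(D_\xi\phi)|\lesssim\|h\|$, (N2) and Lemma 2 give

$$\rho(D_g\phi)\simeq\rho(D_h\phi)=\mu(\mathcal SBh)=\langle h,Bh\rangle\simeq\frac\gamma2\operatorname{tr}(B\Sigma^2)+\langle z,Bz\rangle.$$

The function $(x,y)\mapsto(Q_{h(\cdot,y)}\phi)(x)$ is admissible by (10). By (1), (2) and $\pi(\mathcal Sg)=0$,

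$$\pi(D_gD_g\phi)=\pi(\mathcal Sg\,D_g\phi)=\pi(\mathcal Sg\,\mathcal SBg)=\langle\Sigma g,Bg\rangle.$$

For $g=h(\cdot,y)$ with $y\sim\pi$, this has mean $\operatorname{tr}(B\Sigma^2)$. Lemma 8 thus gives

$$\gamma\mu(Q_g\phi)\simeq\frac\gamma2\operatorname{tr}(B\Sigma^2)+(\theta-\tfrac12)\gamma b(f).$$

The two traces cancel in (5), leaving

$$f(X_t)-\pi(f)\simeq(\theta-\tfrac12)\gamma b(f)-\langle z_t,Bz_t\rangle.$$

The error in the theorem is therefore $\tilde O(\mathcal E+Z^2)$, and Lemma 3 applies. ∎

*Proof of Theorem 2.* The bound follows from Lemmas 2 and 3. For the stated step size, its right side is $o(\gamma)$. Take $B=I$ for the first limit and $B=Rf\otimes Rf$ for the second. Here $\langle h_t,Rf\rangle=\mu_t(f)-\pi(f)$, and $\Sigma Rf=h_{f\pi}$ by (2). This vector is nonzero for nonconstant $f$, by Lemma 4. ∎

*Proof of Corollary 1.* In both cases the bias terms of Theorem 1 sum to zero, and $(\gamma T)^{-1}=\gamma^{1+\beta}=T^{-\alpha}$. This proves the first claim.

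Let $q=3m+d-1$. Apply the first claim to the real and imaginary parts of each character, and bound the $\ell^2$ norm by the $\ell^1$ norm:

$$\mathbb E\|\hat\pi-\pi\|_{-q}\le\tilde O(T^{-\alpha})\sum_\omega(1+|\omega|)^{-d-1}=\tilde O(T^{-\alpha}).$$

Finally, $|\hat\pi(\mathcal Sv)|\lesssim\|\hat\pi-\pi\|_{-q}\|v\|_{q+1}$, which gives the KSD bound. ∎

### C.2 The Bias Can Be Nonzero

Let $d=1$ and $J(x)=\int h(x,y)^2\pi(dy)$. Then $b(f)=\frac12\pi(\phi_f'J')$. If $b\equiv0$, then $\pi J'$ is constant, and periodicity forces $J$ to be constant.

Write $k(x,y)=k_0(x-y)$ and take $F(x)=s\cos x$. Expanding in $s$ gives

$$J=\text{const}+\big((k_0^2)''-(k_0')^2\big)*F+O(s^2).$$

The coefficient of $s\cos x$ is $-\sum_l(l^2-l+1)\hat k_0(l)\hat k_0(1-l)<0$. Hence $b\not\equiv0$ for all small $s\ne0$.

### C.3 Proof of Theorem 3

This proof does not use Appendix B. Here we set $\lambda=T^{-4rc}$ and let $\Pi$ be the corresponding spectral projection. Put $\sigma=1/(\gamma T)=\gamma T^{2c}$ and $\phi=\phi_f\in C^\infty$. Constants may depend on $f$, and we include $t_0$ in $\mathcal F_0$.

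Summing (4) gives $\frac1T\sum_{t<T}\mathbb E\|h_t\|^2\lesssim\sigma+\gamma$. Since $t_0$ is uniform on at least $T/2$ values,

$$\mathbb E\|h_{t_0+j}\|^2\lesssim\sigma\qquad(0\le j\le n).\tag{12}$$

**Step 1: Reduction to the large eigenvalues.** Average (5) over the block. By (12), the telescoping term has expected size $O(\sqrt\sigma/(\gamma n))$. The average of the martingale differences $\rho_t(D_{\xi_t}\phi)$ has expected size $O(\sqrt{\sigma/n})$. Both are $O(\gamma)$, because $c\le1/50$. The last two terms of (5) are also $O(\gamma)$.

It remains to bound $\rho(D_h\phi)$. The formula $h=k*(\nabla\rho+\rho\nabla F)$ and Lemma 4 give

$$|\rho(D_h\phi)|\lesssim\|\rho\|_{-r-1/2}\|h\|_{r+1/2}\lesssim\|\rho\|^2_{-r-1/2}\lesssim\|\mathcal Sh\|^2_{r-1/2}.$$

By (2), $\|\mathcal S(I-\Pi)h\|_0\lesssim\sqrt\lambda\|h\|$. Interpolating this with the $H^r$ bound yields

$$|\rho(D_h\phi)|\lesssim\|\Pi h\|^2+\lambda^{1/(2r)}\|h\|^2.\tag{13}$$

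The last term has expectation $O(T^{-2c}\sigma)=O(\gamma)$.

**Step 2: Excursions are unlikely.** Apply (7) with $M=\max(1,\|h\|^{-1/3})$ to get $\|\rho\|_{1-r}\lesssim\|h\|^{2/3}$. By (8), $\Delta h=-\gamma\Sigma g+e$, where

$$\|e\|\lesssim\gamma(\|h\|^{2/3}+\gamma),\qquad \|\mathbb E_te\|\lesssim\gamma(\|h\|^{5/3}+\gamma).\tag{14}$$

In particular, $\mathbb E_t\Delta\|h\|^2\le C\gamma\|h\|^2+C\gamma^2$.

Put $\vartheta=(\lambda T^{-2c})^3=T^{-1/5+1/(10m)}$. Let $\tau$ be the first time $t\ge t_0$ with $\|h_t\|^2>\vartheta$, capped at $t_0+n$, and let $A=\{\tau=t_0+n\}$. Optional stopping and (12) give

$$\mathbb E\|h_\tau\|^2\lesssim\sigma+\gamma n\sigma+\gamma^2n\lesssim T^{-1/5}.$$

By Markov's inequality, $\mathbb P(A^c)\lesssim T^{-1/(10m)}$.

**Step 3: The large eigenvalues.** Let $U_t=\langle h_t,\Sigma^{-1}\Pi h_t\rangle$, so that $0\le U_t\le\|h_t\|^2/\lambda$. For $t_0\le t<\tau$, we have $\|h_t\|^{2/3}\le\lambda T^{-2c}$. Using (14),

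$$\begin{aligned}\mathbb E_t\Delta U_t&\le-2\gamma\|\Pi h_t\|^2+\frac2\lambda\|h_t\|\|\mathbb E_te\|+C\gamma^2+\frac2\lambda\mathbb E_t\|e\|^2\\&\le-2\gamma\|\Pi h_t\|^2+C\gamma T^{-2c}\|h_t\|^2+C\gamma^2.\end{aligned}$$

Sum up to $\tau$ and apply (12):

$$\frac1n\,\mathbb E\sum_{t_0\le t<\tau}\|\Pi h_t\|^2\lesssim\frac{\sigma}{\lambda\gamma n}+\gamma\le T^{1/15-4/5}+\gamma\lesssim\gamma.$$

On $A$, this sum covers the whole block. Together with Step 1 and (13), this proves the theorem. ∎

## Appendix D. Literature Review

The virtual particle construction and its conditional independence are due to Das and Nagaraj [3], and were extended to other mean-field problems in [17]. The discrete-time analyses of SVGD in [4, 5] reach the rate $n^{-1/2}$ using many gradients per particle. Banerjee et al. [4] also give faster rates for certain continuous-time averages, which are not finite point sets.

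Several of our tools have established precedents. Duncan, Nüsken and Szpruch [9] studied the linearization of SVGD at the target. The telescoping in (5) is related to Polyak–Juditsky averaging [10]. Bias expansions and Richardson–Romberg extrapolation for constant-step SGD appear in [11], under strong convexity. Subtracting a linear stochastic process follows an idea of Da Prato and Debussche [12], and correctors for time averages are standard [13]. Our contribution is to combine these with the entropy balance, which takes the place of a spectral gap, and to identify the cancellation in Theorem 1.

Repulsion from past samples underlies herding [18], Stein self-repulsive dynamics [19] and score-repellent Monte Carlo [20]. The last of these reduces the limiting covariance of the running score average. Our results show that such feedback is already present in VP-SVGD, where it improves the exponent for every smooth test function.

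Faster-than-Monte-Carlo integration is also known through control functionals [21] and determinantal point processes [22], which use weights, and through compression of a larger sample [23]. Stationary MMD points [24] have integration error of smaller order than their MMD. For smooth targets in fixed dimension, weighted rules can attain better exponents than ours. Algorithm 1 uses equal weights, solves no linear system or optimization problem, and returns every point at which it evaluates a gradient.
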